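# Quantifying the smoothness of minimum-norm ReLU classifiers in terms of sample size and dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization bound of Jin, Lu, Tang and Karniadakis assumes that the smoothness $\delta_f$ of a trained network is at least a constant multiple of $\delta_{\mathcal T}$, the least distance between training points with different labels. Their evidence that this ratio does not depend on the sample size is one-dimensional. We determine the ratio in every dimension $d$ for two-layer ReLU networks of minimal weight norm. The data are $n$ random points of the cube, labeled without noise by a smooth boundary. The ratio $\delta_f/\delta_{\mathcal T}$ has order $1$ for $d=1$ and $(\log n)^{-1/3}$ for $d=2$. Up to logarithmic factors, it has order
$$n^{-1/16}\quad (d=3),\qquad n^{-\frac{(d-1)(d-2)}{3d(d+1)}}\quad (d\ge4).$$
Thus it stays bounded below only in dimension one, even when the boundary is a hyperplane. The same bounds determine the maximum margin of these networks and the distance from the training set to their decision boundary. For the neural tangent kernel we prove polynomial decay of the ratio when $d\ge5$.

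## 1. Introduction

A large neural network can fit its training set in many ways, so an explanation of its test accuracy must use some property of the fit that training selects. Jin et al. (2020) proposed to use smoothness. Let $\delta_f$ be the inverse modulus of continuity of the network output, evaluated at the level of its least confident training prediction. Let $\delta_0$ be the gap between the true classes. Their Theorem 3.2 bounds the test error by
$$\frac{\mathbb E\,\mathrm{dist}(x,\mathcal T)}{\min(\delta_0,\delta_f)},$$
where $\mathcal T$ is the training set. Their Theorem 3.3 shows that $\delta_f\le\delta_{\mathcal T}/2$. Their main result, Theorem 3.4, replaces the network by the cover complexity of the data, under the assumption of a converse inequality
$$\delta_f\ge\kappa\,\delta_{\mathcal T}.\tag{1}$$
They support (1) by an experiment on the interval, in which $\delta_f/\delta_{\mathcal T}$ does not decay as the sample grows (their Fig. 8). This leaves open what the ratio is in general.

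Three lines of work bear on the question. The first consists of laws of robustness, which limit the smoothness of models that fit noisy labels in high dimension (Bubeck and Sellke, 2021; Dohmatob, 2021; von Berg et al., 2026). The second shows that margin maximization selects non-robust networks when the data points, or their clusters, are nearly orthogonal (Vardi et al., 2022; Frei et al., 2023). Neither describes a growing noiseless sample in fixed dimension.

The third line is the closest to ours. Paccolat et al. (2021) studied kernel classifiers near a smooth boundary by a scaling argument. They predicted that the support vectors occupy a band of width $n^{-d/(3d-2)}$ for the Laplace kernel. Our picture of a thin band in which labels are memorized comes from their work. We know of no earlier proof of the order of the margin or of the smoothness for minimum-norm ReLU networks on such data when $d\ge2$.

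In this study we prove matching bounds for these networks. They arise as the limit of weak weight decay (Wei et al., 2019) and, under convergence assumptions, of gradient flow on wide networks (Chizat and Bach, 2020). Our findings are the following.

- The ratio $\delta_f/\delta_{\mathcal T}$ is bounded below in probability for $d=1$. It decays logarithmically for $d=2$ and polynomially for $d\ge3$.
- For $d\ge4$, the inequality $\delta_f\le\delta_{\mathcal T}/2$ sharpens to $\delta_f=\delta_{\mathcal T}^{(d+1)(d+2)/(6d)+o(1)}$.
- Dimension three is exceptional, with $\delta_f=\delta_{\mathcal T}^{9/8+o(1)}$. There the rate is set by rare close pairs of training points.
- For $d\ge3$, a network satisfying (1) must exceed the minimal norm by a power of $n$.

Section 2 fixes the setting and Section 3 states the bounds. Section 4 gives examples, Section 5 discusses the exponents and the limits of the results, and Section 6 concludes. The proofs are collected in the appendices.

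## 2. Preliminaries

Let $D=[0,1]^d$ and $k=d-1$. The notation $\lesssim$ and $\asymp$ hides constants that depend only on the dimension and the classification problem. We write $X_n\lesssim_P u_n$ if $X_n/u_n$ is bounded in probability, and $X_n\asymp_Pu_n$ if the same also holds for $u_n/X_n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

### 2.1. Data distribution

**Definition 2.1 (Smooth problem).** Let $\mu$ be a probability measure on $D$ whose density lies between two positive constants. Let $\phi\in C_c^\infty(\mathbb R^d)$ vanish at some interior point of $D$, with $\nabla\phi\ne0$ at every zero of $\phi$ in $D$. The training set $\mathcal T=\{x_1,\dots,x_n\}$ consists of independent draws from $\mu$, with labels $y_i=\operatorname{sign}\phi(x_i)$. Its empirical separation gap is
$$\delta_{\mathcal T}=\min_{y_i\ne y_j}|x_i-x_j|.$$

One smooth problem is fixed throughout.

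**Proposition 2.2 (Size of the gap).** $\delta_{\mathcal T}\asymp_P n^{-2/(d+1)}$.

*Proof.* See Appendix A. ∎

### 2.2. Minimum-norm networks

A two-layer network $g(x)=\sum_jv_j(w_j\cdot x+w_{j0})_+$ has weight cost $\frac12\sum_j(v_j^2+|w_j|^2+w_{j0}^2)$. The associated norm on functions (Bach, 2017) is
$$\|g\|=\inf\Big\{|\alpha|(S^d):\ g(x)=\int_{S^d}(w\cdot x+w_0)_+\,d\alpha(w,w_0)\ \text{ on }D\Big\},$$
where $\alpha$ ranges over signed measures. Every $g$ is $\|g\|$-Lipschitz on $D$.

**Definition 2.3 (Minimal separator).** A separator is a function $g$ with $\min_iy_ig(x_i)=1$. Let $N(\mathcal T)$ be the least norm of a separator. For $A\ge1$, a separator is $A$-minimal if $\|g\|\le A\,N(\mathcal T)$.

The weight cost of a network is at least its norm. Conversely, by compactness of $S^d$ and Carathéodory's theorem, some network with $n+1$ neurons is a separator of cost $N(\mathcal T)$. Hence, at any width at least $n+1$, the separators of least weight cost are $1$-minimal. The maximum normalized margin is $1/N(\mathcal T)$.

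### 2.3. Setup for smoothness analysis

Let $\sigma(t)=1/(1+e^{-t})$. The softmax output associated with $g$ is $f=(\sigma(g),1-\sigma(g))$. If $t=\min_iy_ig(x_i)>0$, the largest cross entropy loss on $\mathcal T$ satisfies $e^{-L_f^{max}}=\sigma(t)$.

**Definition 2.4 (Smoothness and radius).** The smoothness $\delta_f$ is the supremum of the $\delta$ for which
$$\|f(x)-f(x')\|_\infty<e^{-L_f^{max}}-\tfrac12\quad\text{whenever }x,x'\in D,\ |x-x'|<\delta.$$
The radius of $g$ is
$$r_g=\inf\{|x-x_i|:\ x\in D,\ 1\le i\le n,\ y_ig(x)\le0\}.$$

The first quantity is the one in (1). The second is the size of the smallest adversarial perturbation of a training point.

**Proposition 2.5 (Comparison).** Every separator satisfies
$$0.9/\|g\|\le\delta_f\le r_g\le\delta_{\mathcal T}/2.$$
The inequality $\delta_f\le r_g$ also holds for every positive multiple of $g$.

*Proof.* See Appendix B. ∎

## 3. Bounds for the smoothness

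Define
$$M=\begin{cases}n,&d=1,\\ (n^2\log n)^{1/3},&d=2,\\ n^{9/16},&d=3,\\ n^{(d+2)/(3d)},&d\ge4.\end{cases}$$
A multiple of $\phi$ needs norm of order $n$ to be a separator. The first theorem shows that for $d\ge2$ it is much cheaper to memorize the points near the boundary.

**Theorem 3.1 (Upper bound of the norm).** If $d\le2$, then $N(\mathcal T)\lesssim_PM$. If $d\ge3$, then $N(\mathcal T)\lesssim M\log^5n$ w.h.p.

*Proof.* See Appendix D. ∎

The second theorem shows that no separator of comparable norm has a radius much larger than $1/M$.

**Theorem 3.2 (Upper bound of the radius).**

(i) Let $d=2$ and fix $L\ge1$. W.h.p., every separator with $\|g\|\le LM$ has $r_g\lesssim L^2/M$.

(ii) Let $d\ge3$. There is $\epsilon_0>0$ such that the following holds for every deterministic $L=L_n$ with $\log n\le L\le n^{\epsilon_0}$. W.h.p., every separator with $\|g\|\le LM$ has $r_g\le L^{3d}/M$.

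*Proof.* See Appendix E. ∎

Together they give the main result.

**Theorem 3.3 (Order of the smoothness).** Fix $A\ge1$. The following holds uniformly over $A$-minimal separators.

(i) If $d\le2$, then $\delta_f\asymp_Pr_g\asymp_P1/N(\mathcal T)\asymp_P1/M$. Consequently
$$\frac{\delta_f}{\delta_{\mathcal T}}\asymp_P1\quad(d=1),\qquad \frac{\delta_f}{\delta_{\mathcal T}}\asymp_P(\log n)^{-1/3}\quad(d=2).$$

(ii) If $d\ge3$, there is a constant $C$ such that, w.h.p., each of $\delta_f$, $r_g$ and $1/N(\mathcal T)$ is within a factor $\log^Cn$ of $1/M$. Within such a factor, $\delta_f/\delta_{\mathcal T}$ equals
$$n^{-1/16}\quad(d=3),\qquad n^{-\frac{(d-1)(d-2)}{3d(d+1)}}\quad(d\ge4).$$

*Proof.* Proposition 2.5 gives $0.9/(A\,N(\mathcal T))\le\delta_f\le r_g$. Theorem 3.1 bounds the left side from below. For $d\ge2$ it also lets us bound $r_g$ by Theorem 3.2. We take $L$ to be a large constant if $d=2$, and $L=\log^6n$ if $d\ge3$. For $d=1$ we use $r_g\le\delta_{\mathcal T}/2\lesssim_P1/n$. The ratios follow from Proposition 2.2. ∎

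**Remark 3.4.** The theorems have several further consequences.

- *Rescaling does not help.* By Proposition 2.5, the upper bounds on $\delta_f$ hold at every softmax temperature.
- *Smoothness is expensive.* Let $d\ge3$ and take $L=n^\epsilon$ in Theorem 3.2, with $\epsilon>0$ small. For any fixed $\kappa$, w.h.p. every separator satisfying (1) has norm at least $n^{\epsilon/2}N(\mathcal T)$.
- *Finite weight decay is covered.* Let $g$ globally minimize the mean cross entropy plus a positive multiple of the weight cost, at width at least $n+1$. Suppose $t=\min_iy_ig(x_i)\ge1$. The mean loss of $g$ is at least $e^{-t}/(2n)$. A minimal separator multiplied by $t+\log(2n)$ has mean loss at most this, so its cost is at least that of $g$. Thus $g/t$ is $(1+\log 2n)$-minimal, and for $d\ge3$ Theorem 3.2 gives $\delta_f\le M^{-1}\log^Cn$ w.h.p.
- *The spectral estimate is accurate here.* Jin et al. estimate $\delta_f$ from below by $(e^{-L_f^{max}}-\frac12)/(\|W_1\|_2\|W_2\|_2)$. For a separator of least cost, $\|W_1\|_2\|W_2\|_2\le N(\mathcal T)$. Their estimate therefore has the correct order, up to logarithms when $d\ge3$.

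The method also applies in the kernel regime. Let $H^s(D)$ be the space of restrictions to $D$ of functions in the Sobolev space $H^s(\mathbb R^d)$.

**Theorem 3.5 (Kernel regime).** Let $d\ge3$, and fix $0<\nu<1$ and $A\ge1$. Define $A$-minimal separators using the norm of $H^{d/2+\nu}(D)$. Uniformly over them,
$$\delta_f\le r_g\lesssim_Pn^{-\gamma},\qquad\gamma=\frac{d-1+2\nu}{3d-3+2\nu}.$$

*Proof.* See Appendix F. ∎

The exponent $\gamma$ is the one predicted by Paccolat et al. (2021) for the band of support vectors.

Consider a bias-free ReLU network with at least two hidden layers, applied to $(x,1)$. On the sphere, the reproducing kernel Hilbert space of its neural tangent kernel is $H^{(d+1)/2}(S^d)$, with an equivalent norm (Bietti and Bach, 2021; Holzmüller and Schölpple, 2025). By homogeneity and a smooth change of variables, its space on $D$ is $H^{(d+1)/2}(D)$. Its maximum-margin classifier therefore satisfies
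$$\delta_f/\delta_{\mathcal T}\lesssim_P n^{-\frac{(d-1)(d-4)}{(3d-2)(d+1)}},$$
which tends to zero for $d\ge5$.

## 4. Examples

Definition 2.1 covers uniform points labeled by any hyperplane through the interior of the cube. It also covers the circular boundary in the two-dimensional experiment of Jin et al. The table lists the exponent $e$ in each rate $n^{-e+o(1)}$, as given by Proposition 2.2 and Theorem 3.3.

| $d$ | 1 | 2 | 3 | 4 | 5 | 10 | $\to\infty$ |
|---|---|---|---|---|---|---|---|
| $\delta_{\mathcal T}$ | 1 | 2/3 | 1/2 | 2/5 | 1/3 | 2/11 | 0 |
| $\delta_f$ | 1 | 2/3 | 9/16 | 1/2 | 7/15 | 2/5 | 1/3 |
| $\delta_f/\delta_{\mathcal T}$ | 0 | 0 | 1/16 | 1/10 | 2/15 | 12/55 | 1/3 |

The last row vanishes exactly in the two dimensions where Jin et al. computed $\delta_f$ directly. The decay in the plane would be hard to observe: from $n=10^2$ to $n=10^6$, the quantity $(\log n)^{-1/3}$ falls only by a factor of about $0.69$.

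The formal setting of Jin et al. places a buffer between the classes. To match it, assign both labels to the set $\{|\phi|<\eta\}$, so that $\delta_0\asymp\eta$ for small $\eta$. The function $\phi/\eta$ has margin at least one on every single-label training set. For fixed $\eta$, minimal separators therefore satisfy (1) with $\kappa\gtrsim\delta_0$.

On the other hand, if $\eta=1/(n\log n)$, our sample avoids the buffer w.h.p. and Theorem 3.3 applies. The best constant in (1) thus tends to zero with $\delta_0$ for every $d\ge2$, and does so polynomially for $d\ge3$.

## 5. Discussion

We first describe informally where the exponents come from. The function $M\phi$ has margin at least one except on about $m=n/M$ points near the boundary. Seen along the boundary, these points have spacing $h=m^{-1/k}$ and random labels. Fitting them by bumps of radius $h$ costs $\sqrt m\,h^{-3/2}$. Equating this cost with $M$ gives the exponent $(d+2)/(3d)$.

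Close pairs add a second cost. About $m^2\rho^k$ oppositely labeled pairs lie at distance $\rho\ll h$, and each forces a slope $1/\rho$ along the boundary. This slope tilts the decision surface, which meets another training point after a distance $R=(\rho/m)^{1/d}$. The cost of these pairs is
$$\rho^{-1}\min\Big(m^2\rho^k,\ \sqrt{m^2\rho^k/R}\Big).$$
For $d\ge4$ it is largest at $\rho=h$. For $d=3$ it is largest at $\rho=m^{-5/7}$, which changes the exponent of $M$ from $5/9$ to $9/16$. For $d=2$ logarithmically many scales contribute equally. Close pairs also govern minimum-norm regression with noisy labels on the line (Joshi et al., 2024).

The results have limits. They concern random samples and networks of nearly minimal norm, whereas Jin et al. used equispaced points and early stopping. We have not determined the logarithmic factors for $d\ge3$, and Theorem 3.5 is one-sided. The rates for deeper networks with weight decay remain open.

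## 6. Conclusion

We determined the margin, the radius and the smoothness of minimum-norm two-layer ReLU classifiers on smooth problems. The bounds match up to constants for $d\le2$ and up to logarithms for $d\ge3$. For these networks, the insensitivity of $\delta_f/\delta_{\mathcal T}$ to the sample size is a theorem in dimension one and is false in every higher dimension.

## Appendix A. Proof of Proposition 2.2

We begin with two facts that are also used later.

**Volume near the boundary.** For all $z\in\mathbb R^d$ and $\eta,\rho>0$,
$$\mu\big(B(z,\rho)\cap\{|\phi|\le\eta\}\big)\lesssim\eta\rho^k.\tag{A.1}$$
Indeed, $|\phi|+|\nabla\phi|$ is bounded below on $D$. Suppose $\eta$ and $\rho$ are small and the set meets $D$. Then one partial derivative of $\phi$ is bounded away from zero on the ball, so each line in that direction meets the set in length $O(\eta)$. If $\eta$ is not small, (A.1) follows from $\min(\rho^d,1)\le\rho^k$. If $\rho$ is not small, it follows by covering $D$ with finitely many small balls.

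**A Poisson subsample.** By the implicit function theorem, there is a smooth $1$-Lipschitz embedding
$$\Psi:[-1,2]^k\times[-1,1]\to D,\qquad \operatorname{sign}\phi(\Psi(u,t))=\operatorname{sign}t.$$
The measure $\mu$ dominates $c_0$ times the image under $\Psi$ of the uniform law on $[0,1]^k\times[-1,1]$, for some $c_0>0$. We may therefore regard a $\mathrm{Binomial}(n,c_0)$ number of the sample points as drawn from this image. W.h.p. this number exceeds an independent $\mathrm{Poisson}(c_0n/2)$ variable.

We thus obtain a homogeneous Poisson process $\mathcal P$ on $[0,1]^k\times[-1,1]$, of intensity $\asymp n$, with $\Psi(\mathcal P)\subset\mathcal T$ w.h.p. We always work on this event.

For $R\le1/2$, the *cells of side $R$* are the cubes of the grid of mesh $R$ that are contained in $[0,1]^k$. There are $\asymp R^{-k}$ of them. A point $(u,t)$ lies *over* a set if $u$ belongs to that set. The parts of $\mathcal P$ over different cells are independent, and each has a law invariant under $t\mapsto-t$.

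**Proof of the proposition.** If $y_i\ne y_j$ and $|x_i-x_j|\le\delta$, then $|\phi(x_i)|\lesssim\delta$. By (A.1) and a union bound, $\mathbb P(\delta_{\mathcal T}\le\delta)\lesssim n^2\delta^{d+1}$.

Conversely, let $\delta=Kn^{-2/(d+1)}$ with $K$ fixed. If $d\ge2$, then $n\delta^d\to0$. With probability $\gtrsim(n\delta^d)^2$, there are points of both signs with $|t|\le\delta$ over a given cell of side $\delta$. This happens for some cell with probability at least $1-\exp(-cK^{d+1})$, and then $\delta_{\mathcal T}\lesssim\delta$. If $d=1$, both $(0,\delta]$ and $[-\delta,0)$ contain a point of $\mathcal P$ with probability at least $1-2e^{-cK}$. ∎

## Appendix B. Proof of Proposition 2.5

The function $\sigma(g)$ is $(\|g\|/4)$-Lipschitz, and $4(\sigma(1)-\frac12)>0.9$. This gives the first inequality.

Let $t=\min_iy_ig(x_i)>0$. If $|x-x_i|<\delta_f$, then
$$\sigma(y_ig(x))>\sigma(y_ig(x_i))-\big(\sigma(t)-\tfrac12\big)\ge\tfrac12,$$
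so $y_ig(x)>0$. Hence $\delta_f\le r_g$.

Finally, $g$ vanishes somewhere on the segment joining a closest oppositely labeled pair. That zero is within $\delta_{\mathcal T}/2$ of an endpoint. ∎

## Appendix C. Estimates of the network norm

The first lemma bounds the cost of a sum of bumps. The Sobolev embedding in its proof is known (Mao et al., 2024, Theorem 1), as is the scaling of a single bump (Ongie et al., 2020). We include both arguments for completeness.

**Lemma C.1.** Let $d\ge2$. Let $\psi_1,\dots,\psi_q$ be smooth functions supported in the unit ball, with derivatives of each order bounded uniformly in $i$. Put
$$U(x)=\sum_{i=1}^q\psi_i\Big(\frac{x-z_i}{R_i}\Big),\qquad z_i\in D,\quad R/2<R_i\le R\le1.$$
Suppose each point lies in at most $J$ of the balls $B(z_i,R_i)$. Then, for each fixed $s\ge0$,
$$\|U\|_{H^s}\lesssim\sqrt{Jq}\,R^{d/2-s},\qquad \|U\|\lesssim R^{-1}\min\big(q,\sqrt{Jq/R}\big).$$

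*Proof.* By Cauchy–Schwarz, each derivative of $U$ of order $j$ has squared $L^2$ norm $\lesssim JqR^{d-2j}$. Interpolation gives the first bound.

For $V\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives
$$V(x)=\int_{S^{d-1}}F_e(e\cdot x)\,de,\qquad F_e(t)=c_d\int_{\mathbb R}\hat V(\lambda e)|\lambda|^{d-1}e^{i\lambda t}\,d\lambda.$$
Taylor's formula on $I=[-\sqrt d,\sqrt d]$ writes $F_e$ as an affine function plus an integral of ReLUs. Therefore
$$\|V\|\lesssim\int_{S^{d-1}}\Big(\|F_e\|_\infty+\|F_e'\|_\infty+\int_I|F_e''|\Big)de.\tag{C.1}$$
The first two terms contribute at most a constant times $\int(1+|\xi|)|\hat V|$, which is $\lesssim\|V\|_{H^{(d+3)/2}}$. By Plancherel's theorem,
$$\int_{S^{d-1}}\|F_e''\|_2^2\,de\asymp\int|\xi|^{d+3}|\hat V(\xi)|^2d\xi.$$
Hence $\|V\|\lesssim\|V\|_{H^{(d+3)/2}}$. In particular $\|\phi\|<\infty$ and $\|U\|\lesssim\sqrt{Jq}\,R^{-3/2}$.

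Now take $V=\psi_i$. Then $F_e$ and $F_e'$ are uniformly bounded. The function $|\lambda|^{d+1}\hat\psi_i(\lambda e)$ and its first two derivatives have uniformly bounded $L^1$ norms, so $|F_e''(t)|\lesssim(1+t^2)^{-1}$. The $i$-th summand of $U$ has profiles $F_e((t-e\cdot z_i)/R_i)$, and (C.1) bounds its norm by $O(1/R)$. Summing gives $\|U\|\lesssim q/R$. ∎

The second lemma says that a neuron is nearly affine on most cells of the boundary. For a cell $Q$, define the seminorm
$$\beta_Q(F)=\inf_{\ell\text{ affine}}\operatorname{Lip}\big((F-\ell)|_Q\big).$$

**Lemma C.2.** Let $d\ge2$, and let $\zeta(u)=(w\cdot\Psi(u,0)+w_0)_+$ with $(w,w_0)\in S^d$. Over the cells of side $R$,
$$\max_Q\beta_Q(\zeta)\lesssim1,\qquad\sum_Q\beta_Q(\zeta)\lesssim R^{1-k}.$$

*Proof.* The first bound holds because $\zeta$ is $1$-Lipschitz. For a large constant $C$, the function $\zeta(u)+C|u|^2$ is the maximum of two convex functions. So $\zeta$ is a difference of convex functions on $[-1,2]^k$ with bounded Lipschitz constants. It suffices to prove the second bound for one such convex function $F$.

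For a cell $Q$ with center $z$, put
$$S(z)=\sum_{v\in\{-R,R\}^k}\big(F(z+v)+F(z-v)-2F(z)\big).$$
Let $\ell$ be a supporting affine function of $F$ at $z$. Then $F-\ell$ is nonnegative, and it is at most $S(z)$ at the vertices of $z+[-R,R]^k$. By convexity it is at most $S(z)$ on that whole cube. It follows that $\beta_Q(F)\le2S(z)/R$.

For fixed $v$, the centers split into $O(R^{1-k})$ arithmetic progressions with step $v$. Along each progression the second differences telescope to $O(R)$. Thus $\sum_zS(z)\lesssim R^{2-k}$. ∎

## Appendix D. Proof of Theorem 3.1

For $d=1$, (A.1) gives $\mathbb P(\min_i|\phi(x_i)|\le\epsilon/n)\lesssim\epsilon$. So a multiple of $\phi$ is a separator of norm $\lesssim_Pn$.

Let $d\ge2$. It suffices to construct $g$ of the stated norm with all margins $y_ig(x_i)$ at least one. Put
$$m=n/M,\qquad h=m^{-1/k},\qquad\tau_j=\max(1,M|\phi(x_j)|).$$
Call $x_j$ *critical* if $\tau_j=1$. The expected number of critical points is $O(m)$. By (A.1), for $\tau\ge1$,
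$$n\,\mathbb P\big(x_j\in B(z,\rho),\ \tau_j\le\tau\big)\lesssim\tau m\rho^k.\tag{D.1}$$

For a critical point $x_i$, let $\rho_i$ be the minimum of $h$ and the distance to the nearest other critical point. Below, $\rho$ and $R$ range over the scales $h,h/2,h/4,\dots$. Let $q_\rho$ count the critical points with $\rho/2<\rho_i\le\rho$. Then
$$\mathbb E\,q_\rho\lesssim m^2\rho^k.\tag{D.2}$$
For $\rho<h$ this follows by counting pairs with (D.1). For $\rho=h$ the right side is $m$.

W.h.p. all pairwise distances are distinct and exceed $n^{-2}$, so only $O(\log n)$ scales occur. Fix a smooth $\chi$ supported in the open unit ball, with $0\le\chi\le1$ and $\chi(0)=1$.

**Dimension two.** We use disjoint bumps at nearest-neighbor scale, as in Rakhlin and Zhai (2019):
$$g(x)=2M\phi(x)+\sum_{i\text{ critical}}y_i\,\chi\Big(\frac{2(x-x_i)}{\rho_i}\Big).\tag{D.3}$$
The sum is bounded by one in absolute value and equals $y_i$ at each critical $x_i$. Hence all margins are at least one. By Lemma C.1, $\|g\|\lesssim M+\sum_\rho q_\rho/\rho$. By (D.2), the sum over $\rho\ge n^{-2}$ has expectation $\lesssim m^2\log n=M$.

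**Dimensions $d\ge3$: the construction.** The bumps in (D.3) are too expensive when $d=3$, so we widen them as far as the sample allows.

Call $x_j$ an *obstacle* for a critical point $x_i$ if $|x_j-x_i|>\rho_i\tau_j$. Let $R_i$ be the minimum of $h$ and the distance from $x_i$ to its nearest obstacle. Then $\rho_i\le R_i\le h$. If $\rho_i<h$, let $e_i$ be the unit vector from $x_i$ toward its nearest critical neighbor. Otherwise let $e_i$ be any unit vector. Define
$$c_i(x)=y_i\,\chi\Big(\frac{x-x_i}{R_i}\Big)\Big(1-\frac{e_i\cdot(x-x_i)}{\rho_i}\Big).$$

We have $c_i(x_i)=y_i$. Suppose $j\ne i$ and $|x_j-x_i|<R_i$. Then $x_j$ is not an obstacle, so $|x_j-x_i|\le\rho_i\tau_j$ and $|c_i(x_j)|\le2\tau_j$. If $x_j$ is critical, it must be the nearest critical neighbor of $x_i$, at distance $\rho_i<h$, and then $c_i(x_j)=0$.

W.h.p. every ball of radius $h$ contains at most $J=C\log n$ critical points. This follows from (D.1), the Chernoff bound, and a union bound over $O(h^{-d})$ balls of radius $2h$. On this event,
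$$g=(2J+1)M\phi+\sum_{i\text{ critical}}c_i$$
has margin at least one at each critical point. At any other $x_j$, its margin is at least $(2J+1)\tau_j-2J\tau_j\ge1$.

**Counting the bumps.** Let $q_{\rho,R}$ count the critical points with $\rho_i\in(\rho/2,\rho]$ and $R_i\in(R/2,R]$, where $\rho\le R$. We claim that
$$\mathbb E\,q_{\rho,R}\lesssim m^2\rho^k\min(1,mR^d/\rho).\tag{D.4}$$
If $R=h$, this follows from (D.2). If $R<h$, each counted point has a critical neighbor within distance $\rho$. It also has an obstacle $x_j$ within distance $R$, with $\tau_j\le2R/\rho$. The three points are distinct. Counting triples with (D.1) gives the bound $m\cdot m\rho^k\cdot(R/\rho)mR^k$. Together with (D.2), this proves (D.4).

There are $O(\log^2n)$ pairs of scales. By Markov's inequality, w.h.p. every $q_{\rho,R}$ is at most $\log^3n$ times the right side of (D.4).

**The cost.** The sum of the $c_i$ counted by $q_{\rho,R}$ is $R/\rho$ times a function of the form in Lemma C.1. Its norm is therefore
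$$\lesssim\rho^{-1}\min\Big(q_{\rho,R},\sqrt{Jq_{\rho,R}/R}\Big).$$
Since $\min(1,mR^d/\rho)\le R(m/\rho)^{1/d}$, this is
$$\lesssim\log^3n\cdot\min\Big(m^2\rho^{k-1},\ m^{1+\frac1{2d}}\rho^{\frac k2-1-\frac1{2d}}\Big).$$

For $d=3$, the minimum is at most
$$(m^2\rho)^{1/7}\,(m^{7/6}\rho^{-1/6})^{6/7}=m^{9/7}.$$
For $d\ge4$, the second entry increases with $\rho$, and at $\rho=h$ it equals $m^{1/2+3/(2k)}$. Put
$$b=\tfrac97\quad(d=3),\qquad b=\tfrac12+\tfrac3{2k}\quad(d\ge4).$$
The definition of $M$ gives
$$(n/M)^b=M.\tag{D.5}$$
Each pair of scales thus costs $O(M\log^3n)$, and $\|g\|\lesssim M\log^5n$. ∎

## Appendix E. Proof of Theorem 3.2

In this appendix put $B=LM$ and $m=n/B$, and let $K\ge1$ be a parameter. We show that, for suitable $K$, w.h.p. there is no separator with
$$\|g\|\le B,\qquad r_g>K/B.\tag{E.1}$$
The events used below do not depend on $g$.

Suppose $g$ satisfies (E.1), and let $G(u)=g(\Psi(u,0))$ be its restriction to the boundary. Since $g$ is $B$-Lipschitz, each $(u,t)\in\mathcal P$ satisfies
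$$\operatorname{sign}(t)\,G(u)\ge1-B|t|.\tag{E.2}$$
Call $(u,t)$ an *anchor* if $|t|\le1/(2B)$, and call it *near* if $|t|\le K/B$. By (E.2) and (E.1) respectively,
$$\operatorname{sign}(t)\,G(u)\ge\tfrac12\ \text{ at anchors},\qquad\operatorname{sign}(t)\,G(u)>0\ \text{ at near points}.\tag{E.3}$$

### E.1. Dimension two

Let $K$ be constant, and use cells of side $1/m$. For integers $j\ge0$ with $2^j\le\sqrt m$, let $E_{Q,j}$ be the event that all of the following exist:

- a positive anchor over a point $u$ of the middle third of $Q$;
- a negative near point over a point $u'$ of the left third;
- a negative near point over some $u''$ with $0<u''-u\le2^{-j}/(3Km)$.

Conditioning on the positive points shows that $\mathbb P(E_{Q,j})\gtrsim2^{-j}$, with a constant independent of $K$ and $L$. By the Chernoff bound, w.h.p., for every such $j$, the event occurs in $\gtrsim2^{-j}m$ cells.

On $E_{Q,j}$, (E.3) shows that the chord of $G$ over $[u',u]$ has positive slope. The chord over $[u,u'']$ has slope at most $-2^jKm$. Hence $\beta_Q(G)\ge2^{j-1}Km$. Applying this to the largest $j$ that occurs gives
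$$\beta_Q(G)\ge\frac{Km}4\sum_j2^j\,\mathbf 1_{E_{Q,j}}.$$
Summing over cells, we find $\sum_Q\beta_Q(G)\gtrsim Km^2\log m$.

Lemma C.2 with $k=1$, integrated over the neurons of $g$, gives $\sum_Q\beta_Q(G)\lesssim B$. Therefore
$$K\lesssim\frac{B^3}{n^2\log m}\lesssim L^3.$$
Taking $K$ to be a large constant times $L^3$ excludes (E.1). This proves (i).

### E.2. Dimensions $d\ge3$

We build independent local functionals that are positive on $G$ and vanish on affine functions. On any single neuron, their sum is small by cancellation. This use of local cancellation comes from work on approximation by zonotopes (Bourgain and Lindenstrauss, 1988; Matoušek, 1996).

**Parameters.** Take $K=L^{3k}$ and
$$\rho=\begin{cases}m^{-5/7},&d=3,\\(Km)^{-1/k},&d\ge4,\end{cases}\qquad R=(\rho/m)^{1/d},\qquad\eta=\frac R{16\rho B}.$$
If $\epsilon_0$ is small and $n$ is large, then $K\le B$ and $Km\rho^k\le1$. It follows that
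$$mR^k\le1,\qquad \rho/R=(m\rho^k)^{1/d}\le\tfrac18,\qquad n\eta R^k=\tfrac1{16}.$$
We also have $\rho\ge1/n$ and $\eta\le1$. For the last inequality, use $R^k=m^{-8/7}\ge n^{-1/2}$ when $d=3$, and $R^k\ge\rho^k\ge1/n$ when $d\ge4$.

**Good cells.** A cell $Q$ of side $R$ is *good* if both of the following hold.

1. Over the concentric cube of side $R/2$ there are an anchor $(u,t)$ and a near point $(u',t')$ with $tt'<0$ and $|u-u'|\le\rho$.
2. Over each of the $2^k$ corner cubes of $Q$ of side $R/8$, there is a point with height in $(0,\eta]$ and a point with height in $[-\eta,0)$.

The two conditions are independent. The second has probability bounded below, because $n\eta R^k=1/16$.

The first has probability $\asymp(mR^k)(Km\rho^k)$. The upper bound is the expected number of such pairs. For the lower bound, first find a positive anchor over the concentric cube of side $R/4$, and then a negative near point within distance $\rho$ of it in the $u$ coordinate. Positive and negative points are independent, and both factors are at most one.

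Let $p$ be the probability that a cell is good. The expected number of good cells is
$$Z\asymp pR^{-k}\asymp Km^2\rho^k.$$
For $d=3$ we have $R=m^{-4/7}$ and $Z\asymp Km^{4/7}$. For $d\ge4$ we have $Z\asymp m$ and $R\ge(Km)^{-1/k}$. In both cases $ZR\ge\log n$ for large $n$, provided $\epsilon_0$ is small. W.h.p. at least $Z/2$ cells are good.

**The functionals.** Let $Q$ be a good cell with center $z$. Choose the lexicographically first pair $(u,u')$ in condition 1, and put $\varepsilon=\operatorname{sign}t$ and $\theta=2\rho/R$. For each corner cube and each sign, choose the lexicographically first position in condition 2.

The convex hull of the $2^k$ chosen positions of either sign contains the concentric cube of side $R/2$. Indeed, each point of that cube has a chosen position in each of its orthants. Hence there are probability measures $\pi^+$ and $\pi^-$, supported on the chosen positive and negative positions respectively, with barycenters
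$$z-\frac{\varepsilon(u-u')}{2\theta}\qquad\text{and}\qquad z+\frac{\varepsilon(u-u')}{2\theta}.$$
In each case choose the weight vector of least Euclidean norm. Define
$$\Lambda_Q(F)=\varepsilon\big(F(u)-F(u')\big)+\theta\Big(\int F\,d\pi^+-\int F\,d\pi^-\Big).$$
Set $\Lambda_Q=0$ if $Q$ is not good. These functionals have three properties.

(a) *They are independent and symmetric.* Reflecting all heights over $Q$ preserves goodness, reverses $\varepsilon$, and exchanges $\pi^+$ with $\pi^-$. It therefore replaces $\Lambda_Q$ by $-\Lambda_Q$.

(b) *They vanish on affine functions*, by the choice of barycenters. Consequently
$$|\Lambda_Q(F)|\le(\rho+\theta\sqrt k\,R)\,\beta_Q(F)\lesssim\rho\,\beta_Q(F).$$

(c) *They are positive on $G$.* For a good cell, (E.2) and (E.3) give
$$\Lambda_Q(G)\ge\tfrac12-2\theta B\eta=\tfrac14.$$

**Cancellation.** Fix a neuron $\zeta$ as in Lemma C.2. By (a) and (b), the variables $\Lambda_Q(\zeta)$ are independent, centered, and bounded by $O(\rho)$. By Lemma C.2, their total variance is
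$$\lesssim p\rho^2\sum_Q\beta_Q(\zeta)^2\lesssim p\rho^2R^{1-k}\asymp\rho^2ZR.$$
Since $ZR\ge\log n$, Bernstein's inequality gives
$$\Big|\sum_Q\Lambda_Q(\zeta)\Big|\lesssim\rho\sqrt{ZR\log n}\tag{E.4}$$
with probability at least $1-n^{-3d-1}$.

Take a union bound over an $n^{-3}$-net of $S^d$ with $O(n^{3d})$ elements. The functional $\sum_Q\Lambda_Q$ has total variation $O(R^{-k})=O(n)$. Passing to the nearest neuron of the net therefore changes the sum by $O(n^{-2})$, which is $O(\rho)$. Thus w.h.p. (E.4) holds for all neurons simultaneously.

**The contradiction.** Integrate (E.4) over the neurons of $g$ and use (c). This gives
$$Z/8\le\sum_Q\Lambda_Q(G)\lesssim B\rho\sqrt{ZR\log n}.$$
Hence
$$B\sqrt{\log n}\gtrsim\rho^{-1}\sqrt{Z/R}\gtrsim K^{1/k}m^b.$$
For $d=3$, the last step reads $m^{5/7}\sqrt{Km^{8/7}}=K^{1/2}m^{9/7}$. For $d\ge4$, it uses $Z\asymp m$ and $R\le m^{-1/k}$.

By (D.5), $m^b=ML^{-b}$. Substituting $B=LM$ and $K^{1/k}=L^3$ yields
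$$L^{2-b}\lesssim\sqrt{\log n}.$$
This is false for large $n$, because $2-b\ge5/7$ and $L\ge\log n$. So w.h.p. no separator satisfies (E.1), and every separator with $\|g\|\le B$ has $r_g\le K/B\le L^{3d}/M$. ∎

## Appendix F. Proof of Theorem 3.5

Write $H=H^{d/2+\nu}(D)$, and note that $(1-\gamma)(\frac12+\frac\nu k)=\gamma$. Constants may now depend on $\nu$.

**The norm.** Use the function (D.3) with $n^\gamma$ in place of $M$, so that $m=n^{1-\gamma}$. By Lemma C.1, (D.2) and Jensen's inequality, its expected $H$-norm is
$$\lesssim n^\gamma+\sum_{\rho\le h}m\rho^{k/2-\nu}\lesssim n^\gamma+m^{1/2+\nu/k}\asymp n^\gamma.$$
The series converges because $k\ge2>2\nu$. Given $\epsilon>0$, there is therefore a constant $L$ such that, with probability at least $1-\epsilon$, all $A$-minimal separators have $\|g\|_H\le Ln^\gamma$.

**The radius.** Fix $K\ge1$, and put $\eta=Kn^{-\gamma}$ and $R=(n\eta)^{-1/k}$. Since $k+2\nu>2$, we have $\eta\le R$ for large $n$.

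Call a cell of side $R$ good if there are points $(u,t)$ and $(u',t')$ of $\mathcal P$ over it with $-\eta\le t'<0<t\le\eta$. This has probability bounded below independently of $K$, so w.h.p. there are $\gtrsim R^{-k}$ good cells. In a good cell, choose $u$ and $u'$ lexicographically and put
$$\Lambda_Q(g)=g(\Psi(u,t))+g(\Psi(u,-t))-g(\Psi(u',t'))-g(\Psi(u',-t')).$$
Put $\Lambda_Q=0$ for the other cells.

Reflection of the heights shows that the independent functionals $\Lambda_Q$ are symmetric. The embedding $H\subset C^\nu(D)$ bounds their dual norms by $O(R^\nu)$. Since $H$ is a Hilbert space,
$$\mathbb E\Big\|\sum_Q\Lambda_Q\Big\|_{H^*}^2\lesssim R^{2\nu-k}.$$

If a separator has $r_g>2\eta$, then $\Lambda_Q(g)\ge2$ on each good cell. By Markov's inequality, with probability at least $1-\epsilon-o(1)$, every such separator satisfies
$$\|g\|_H\gtrsim\sqrt\epsilon\,R^{-k/2-\nu}=\sqrt\epsilon\,K^{1/2+\nu/k}n^\gamma.$$
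For $K$ large in terms of $L$ and $\epsilon$, this exceeds $Ln^\gamma$. Hence, with probability at least $1-2\epsilon-o(1)$, all $A$-minimal separators have $r_g\le2Kn^{-\gamma}$. The inequality $\delta_f\le r_g$ was proved in Appendix B without reference to the norm. ∎
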